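\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PW}{\mathbf{PW}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}_1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title{The Critical Bandwidth of Transversal Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transversal pooling replaces a feature map by its maxima over the lattice translates of a fundamental domain.
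We ask when a bandlimited feature map can be stably recovered from these maxima.
For the unit cube in $\R^d$ and frequencies in $[-\sigma,\sigma]^d$, we prove that pooling is bi-Lipschitz if and only if $\sigma<\pi/(d+1)$.
The same threshold governs sampling with one arbitrary point per cube, where Beurling's theorem gives $\pi/(2d)$.
No transversal does better than the cube when $d\le2$.
For every $d\ge3$, a transversal built from half of a rhombic dodecahedron does better by a constant factor.
\end{abstract}

\section{Introduction}

A pooling layer should respond mildly to small changes of its input and should still notice large ones.
With this goal, King, Mixon, Perlmutter, and Ver Hoef~\cite{KMPV} introduced \emph{transversal pooling} for groups of affine maps.
For the translation group $\R^d$ and its subgroup $\Z^d$, their layer correlates an input $f$ with a template $\psi$ and then maximizes over a bounded set $H$ of coset representatives:
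\[
\Psi(f)(x)=\langle f,\psi(\cdot-x)\rangle,
\qquad
\Xi_H(F)(n)=\sup_{h\in H}F(n+h),\quad n\in\Z^d.
\]
They bound from above the change in a pooled coefficient when the input is transformed.
We study bounds from below, guided by three questions:
\begin{enumerate}
\item[(a)] If $F=\Psi(f)$ is bandlimited, can it be stably recovered from $\Xi_H(F)$?
\item[(b)] Subsampling on $\Z^d$ tolerates frequencies up to $\pi$ in each coordinate. What replaces this Nyquist limit for pooling?
\item[(c)] The definition allows any transversal $H$. Is the customary cube $Q=[-\frac12,\frac12)^d$ the best one?
\end{enumerate}

A simple example shows that the answer to (b) must depend on the dimension.
At the vertices of a cube $n+Q$, the quantity $x_1+\dots+x_d+d/2$ takes $d+1$ consecutive integer values.
Hence the slowly varying wave
\begin{equation}\label{eq:wave}
S(x)=\sin\Big(\frac{\pi}{d+1}\Big(x_1+\dots+x_d+\frac d2\Big)\Big)
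\end{equation}
vanishes at a vertex of every cube, and pooling cannot tell $-S^2$ from $0$.

We show that the frequency $\pi/(d+1)$ of this wave is the exact threshold for stable recovery with the cube, which answers (a) and (b).
The answer to (c) is yes if and only if $d\le2$.
Section~\ref{sec:overview} describes these results after a review of earlier work.

\subsection{Related Work}

\subsubsection{Stability and Invertibility of Pooling}

The response of max pooling to translations is studied in~\cite{Zhang,Leterme}, and its response to affine maps in~\cite{KMPV}.
These papers are concerned with keeping the response small.
Bruna, Szlam, and LeCun~\cite{BSL} give lower Lipschitz bounds for pooled finite frames, as minima over the possible locations of the maximizers.
When each pool is a whole group orbit, one obtains max filter banks, whose injectivity and bi-Lipschitz bounds are treated in~\cite{CIMP,MQ}.
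For finite groups, an injective max filter bank is automatically bi-Lipschitz~\cite{BT}.
Our setting has one template and infinitely many local pools, and we will see that injectivity no longer implies a lower Lipschitz bound.

\subsubsection{Irregular Sampling}

A pooling layer takes one sample in each cell, at a location that depends on the signal.
This links it to \emph{jittered sampling}, in which an arbitrary point is chosen from each closed cube $n+\overline Q$.
At bandwidth $\pi$, even randomly chosen points almost surely fail to give a sampling inequality~\cite{BG}.
Multivariate versions of Kadec's theorem~\cite{SZ,Bailey} treat jitter as a perturbation; with jitter filling the whole cell, the Taylor expansion argument of~\cite{Bailey} requires $\sigma<(2\ln2)/d$.

The best earlier bound that we know comes from Beurling's covering theorem~\cite{Beurling}, in the form proved by Olevskii and Ulanovskii~\cite{OU1}; see~\cite{AGH} for its use in jittered sampling.
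It states that a set whose $\ell^1$ covering radius is less than $\pi/(2\sigma)$ is a sampling set for bounded functions with spectrum in $[-\sigma,\sigma]^d$.
A jittered set can have covering radius $d$, so the resulting condition is $\sigma<\pi/(2d)$.
Plane waves show that Beurling's theorem is sharp among all sets with a given covering radius~\cite{OU1}, so any improvement must use the lattice.
Our obstruction~\eqref{eq:wave} is a lattice version of those plane waves.

\subsubsection{Bandlimited Functions near a Maximum}

The proof in~\cite{OU1} rests on a classical lemma going back to M.~Riesz~\cite{Riesz} and to Duffin and Schaeffer~\cite{DS}: near a point where its modulus is largest, a bandlimited function falls no faster than a cosine.
We need such a statement near the largest \emph{lattice sample}, which need not be a critical point.
There are well-known comparisons between the largest sample and the true maximum (see~\cite{PB} and its references), but combining them with the classical lemma does not give the exact threshold.
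We prove a lattice version directly, using an interpolation formula of Riesz--Boas type~\cite[Chapter~11]{Boas}.

\subsection{Overview and Roadmap}\label{sec:overview}

\paragraph{Pooling and sign changes.}
A perturbation $D$ of a feature map is certain to affect a pooled value when $D$ keeps a strict sign on the corresponding closed cell.
We first show that this observation determines the lower Lipschitz constant exactly.
The problem is then to find a cell on which $D$ keeps its sign.
Beurling's argument starts from the maximum of $|D|$, which may be at $\ell^1$ distance $d$ from the far corner of its cell.
We start from the best cell center, which is at distance $d/2$ from every corner, and we prove that restricting to centers costs only an additional $1/2$.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove a sharp multivariate lower bound for a bandlimited function near its largest lattice sample, with a description of equality (Theorem~\ref{thm:riesz}).
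\item We show that pooling over cubes is bi-Lipschitz exactly when $\sigma<\pi/(d+1)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:cube}).
\item We obtain the sharp threshold for jittered sampling in every dimension (Corollary~\ref{cor:jitter}). At a given bandwidth, it lowers the sampling density required by Beurling's theorem by the factor $(2d/(d+1))^d>2^d/e$.
\item We show that the cube is an optimal transversal for $d\le2$ and is suboptimal by a constant factor for all $d\ge3$ (Theorem~\ref{thm:best}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:setup} reduces the problem to one about signs.
Section~\ref{sec:critical} proves the lattice inequality, derives the threshold, and applies it to several pooling layers.
Section~\ref{sec:choice} compares transversals.
Three standard estimates are verified in Appendix~\ref{app}.

\section{Transversal Pooling of Bandlimited Functions}\label{sec:setup}

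\subsection{Setup and Notation}

The \emph{spectrum} of a function is the support of its Fourier transform, normalized so that $e^{i\xi\cdot x}$ has spectrum $\{\xi\}$.
For $\sigma>0$, let $\B_\sigma=\B_\sigma(\R^d)$ be the space of bounded continuous real-valued functions with spectrum in $[-\sigma,\sigma]^d$, and let $\PW_\sigma=\B_\sigma\cap L^2(\R^d)$.
For a function $D$, we write $\|D\|_p$ for its norm in $L^p(\R^d)$ and $\|D\|_{\ell^p}$ for the norm of its restriction to $\Z^d$.
We put $\one=(1,\dots,1)$.

A \emph{window} is a nonempty bounded set $H\subset\R^d$, and $\diam H$ is its diameter in the $\ell^1$ norm.
A window is a \emph{transversal} if it contains exactly one point of each coset of $\Z^d$.
We define $\Xi_H$ as above for every window.
Pooling with stride $c$ reduces to stride $1$ by replacing $H$ with $H/c$ and $\sigma$ with $c\sigma$.

\begin{defn}
The operator $\Xi_H$ is \emph{lower Lipschitz at bandwidth $\sigma$} if there is $\alpha>0$ such that
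\[
\|\Xi_H(F)-\Xi_H(\tilde F)\|_{\ell^2}\ge\alpha\|F-\tilde F\|_2
\qquad\text{for all }F,\tilde F\in\PW_\sigma.
\]
This property passes to smaller bandwidths.
The \emph{critical bandwidth} $\sigma^*(H)$ is the supremum of the $\sigma$ for which it holds.
\end{defn}

We use the following consequences of the Paley--Wiener and Phragm\'en--Lindel\"of theorems~\cite{Boas}.
Each $D\in\B_\sigma$ extends to an entire function with
\begin{equation}\label{eq:growth}
|D(z)|\le\|D\|_\infty e^{\sigma\|\im z\|_1},
\end{equation}
and $t\mapsto D(x+tv)$ belongs to $\B_{\sigma\|v\|_1}(\R)$.
Bandwidths add under multiplication.
A uniformly bounded sequence $D_i\in\B_{\sigma_i}$ with $\sigma_i\to\sigma$ has a subsequence converging locally uniformly to a member of $\B_\sigma$.
We also need three standard estimates, which are proved in Appendix~\ref{app}.

\begin{prop}\label{prop:standard}
Let $D\in\B_\sigma$.
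If $\|D\|_\infty\le1$, then
\begin{equation}\label{eq:arccos}
|\arccos D(x)-\arccos D(y)|\le\sigma\|x-y\|_1.
\end{equation}
If $\sigma<\pi$, then
\begin{equation}\label{eq:sec}
\|D\|_{\ell^\infty}\ge\cos^d(\sigma/2)\,\|D\|_\infty.
\end{equation}
If $\sigma\le\pi$, $D\in\PW_\sigma$, and $H\subseteq[-r,r]^d$, then
\begin{equation}\label{eq:PP}
\|D\|_{\ell^2}=\|D\|_2,
\qquad
\|\Xi_H(|D|)\|_{\ell^2}\le e^{dr\sigma}\|D\|_2.
\end{equation}
\end{prop}

\subsection{Margins and Lower Lipschitz Bounds}

For continuous $F$ and $D$, the definition of $\Xi_H$ gives
\begin{equation}\label{eq:between}
\inf_{n+H}D\le\Xi_H(F+D)(n)-\Xi_H(F)(n)\le\sup_{n+H}D.
\end{equation}
By~\eqref{eq:PP}, the map $\Xi_H:\PW_\sigma\to\ell^2$ is therefore $e^{dr\sigma}$-Lipschitz when $\sigma\le\pi$.

\begin{remark}
Suppose $\sigma\le\pi$ and $\psi\in\PW_\sigma$ has a bounded Fourier transform that is nonzero almost everywhere on $[-\sigma,\sigma]^d$.
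Then $\Psi$ maps $L^2(\R^d)$ onto a dense subspace of $\PW_\sigma$.
By continuity, $\Xi_H$ is lower Lipschitz at bandwidth $\sigma$ with constant $\alpha$ if and only if
\[
\|\Xi_H(\Psi(f))-\Xi_H(\Psi(\tilde f))\|_{\ell^2}\ge\alpha\|\Psi(f)-\Psi(\tilde f)\|_2
\qquad\text{for all }f,\tilde f.
\]
In that case, the pooled layer is sensitive to every transformation of the input to which the filter is sensitive.
\end{remark}

Define the \emph{margin} of $D$ on the cell $n+H$ by
\[
M_HD(n)=\max\Big\{0,\ \inf_{n+H}D,\ -\sup_{n+H}D\Big\}.
\]
It is unchanged when $H$ is replaced by its closure, and it can only decrease when $H$ is enlarged.

\begin{prop}[Exact lower bound]\label{prop:margin}
Let $H$ be a window, $\sigma\le\pi$, and $D\in\PW_\sigma$. Then
\[
\inf_{F\in\PW_\sigma}\|\Xi_H(F+D)-\Xi_H(F)\|_{\ell^2}=\|M_HD\|_{\ell^2}.
\]
\end{prop}

\begin{proof}
The inequality $\ge$ follows from~\eqref{eq:between}.
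For the converse, let $F_0=-\max\{D,0\}$, so that $F_0+D=\min\{D,0\}$. Then
\[
\Xi_H(F_0+D)(n)-\Xi_H(F_0)(n)=\min\Big\{\sup_{n+H}D,0\Big\}+\max\Big\{\inf_{n+H}D,0\Big\},
\]
which has absolute value $M_HD(n)$.

Although $F_0$ need not be bandlimited, $\PW_\sigma$ is dense in $C(X)$ for every compact $X\subset\R^d$; this is the phenomenon of superoscillation~\cite{FK}.
Indeed, a measure on $X$ that annihilates $\PW_\sigma$ has an entire Fourier transform vanishing on a cube, so it is zero.
Given a finite set $I\subset\Z^d$ and $\eta>0$, choose $F\in\PW_\sigma$ within $\eta$ of $F_0$ on $I+\overline H$.
Then $|\Xi_H(F+D)(n)-\Xi_H(F)(n)|$ is at most $M_HD(n)+2\eta$ for $n\in I$, and at most $\Xi_H(|D|)(n)$ for $n\notin I$.
Let $\eta\to0$, and then let $I$ exhaust $\Z^d$, using~\eqref{eq:PP}.
\end{proof}

It is easier to bound the largest margin.
Call $D$ \emph{peaked} if $D(0)=1$ and $|D|\le1$ on $\Z^d$, and set
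\[
\gamma(H,\sigma)=\inf\{\|M_HD\|_{\ell^\infty}:D\in\B_\sigma\text{ is peaked}\}.
\]
The next result adapts the usual localization argument of sampling theory (cf.~\cite{OU2}).

\begin{prop}[Localization]\label{prop:local}
Let $H\subseteq[-r,r]^d$ be a window, and let $\sigma,\eta>0$ with $\sigma+\eta<\pi$. Then
\begin{align}
\|M_HD\|_{\ell^\infty}&\ge\gamma(H,\sigma)\,\|D\|_{\ell^\infty}
&&\text{for }D\in\B_\sigma,\label{eq:linf}\\
\|M_HD\|_{\ell^2}&\ge\gamma(H,\sigma+\eta)\,e^{-dr\eta}\Big(\frac\eta{2\pi}\Big)^{d/2}\|D\|_2
&&\text{for }D\in\PW_\sigma.\label{eq:l2}
\end{align}
Consequently, if $\gamma(H,\sigma_0)>0$ for some $\sigma_0<\pi$, then $\Xi_H$ is lower Lipschitz at every bandwidth $\sigma<\sigma_0$.
\end{prop}

\begin{proof}
For~\eqref{eq:linf}, we may assume $\|D\|_{\ell^\infty}=1$ and $D(n_i)\to1$ for some $n_i\in\Z^d$.
A subsequence of $D(\cdot+n_i)$ converges locally uniformly to a peaked function in $\B_\sigma$, all of whose margins are at most $\|M_HD\|_{\ell^\infty}$.

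For~\eqref{eq:l2}, let
\begin{equation}\label{eq:fejer}
\phi(x)=\prod_{j=1}^d\Big(\frac{\sin(\eta x_j/2)}{\eta x_j/2}\Big)^2\in\PW_\eta.
\end{equation}
Then $0\le\phi\le1=\phi(0)$ and $\|\phi\|_2^2\le\|\phi\|_1=(2\pi/\eta)^d$.
Let $m\in\Z^d$.
Since $\phi\ge0$, the margin of $D\,\phi(\cdot-m)$ at $n$ is at most $M_HD(n)\,\Xi_H(\phi)(n-m)$.
Applying~\eqref{eq:linf} to this product gives
\[
\gamma(H,\sigma+\eta)^2D(m)^2\le\sum_{n\in\Z^d}M_HD(n)^2\,\Xi_H(\phi)(n-m)^2.
\]
Sum over $m$ and apply~\eqref{eq:PP} to $D$ and to $\phi$.
The last assertion follows from Proposition~\ref{prop:margin}.
\end{proof}

\section{The Critical Bandwidth}\label{sec:critical}

\subsection{Bandlimited Functions near Their Largest Sample}

Given an integer $N\ge2$, we write
\[
\theta=\frac\pi N,
\qquad
C(s)=\frac{\cos\theta(s+\frac12)}{\cos(\theta/2)}.
\]
Then $C(0)=C(-1)=1$, $C(s+N)=-C(s)$, and $|C|\le1$ on $\Z$.
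On $[0,\frac{N-1}2]$, the function $C$ is concave and decreases strictly from $1$ to $0$.

\begin{thm}[Lattice Riesz inequality]\label{thm:riesz}
Let $D\in\B_\theta(\R^d)$ be peaked. If $y\in\R^d$ satisfies $\sum_j\lceil|y_j|\rceil\le N$, then
\[
D(y)\ge C(\|y\|_1).
\]
If equality holds at such a point with $0<|y_j|<1$ for all $j$, then $D(x)=C(\omega\cdot x)$ for all $x$, where $\omega_j=\sgn y_j$.
\end{thm}

The functions $C(\omega\cdot x)$ with $\omega\in\{\pm1\}^d$ are peaked, so the inequality is sharp at every $y$.
The difficulty is that $D$ is controlled only on the lattice.
Once we move off the lattice in one coordinate, the hypothesis is no longer available for the next.
We therefore replace $D$ by a simpler function that has the same values at $0$ and $y$ and obeys the same bound on the lattice.

A \emph{sinusoid} will mean a real linear combination of $\cos\theta x$ and $\sin\theta x$.
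Every sinusoid $w$ satisfies
\begin{equation}\label{eq:three}
w(b)\sin\theta(c-a)=w(a)\sin\theta(c-b)+w(c)\sin\theta(b-a).
\end{equation}
For $0<t\le1$, the sinusoid that agrees with a function $u$ at $0$ and $t$ is
\[
E_tu(x)=\frac{u(0)\sin\theta(t-x)+u(t)\sin\theta x}{\sin\theta t}.
\]
We need two lemmas.

\begin{lem}\label{lem:interp}
Let $0<t\le1$ and $a\in\Z$. There are weights $p_k\ge0$ with $\sum_{k\in\Z}p_k=1$ such that
\[
E_tu(a)=\sum_{k\in\Z}(-1)^kp_k\,u(a+kN)\qquad\text{for all }u\in\B_\theta(\R).
\]
If neither $a$ nor $a-t$ belongs to $N\Z$, then every $p_k$ is positive.
\end{lem}

\begin{proof}
If $a+kN\in\{0,t\}$ for some $k$, then $E_tu(a)=(-1)^ku(a+kN)$, and we are done.
Otherwise, put $z_k=a+kN$ and integrate
\[
\frac{u(z)}{z(z-t)\sin\theta(z-a)}
\]
over the circles $|z-a|=(l+\frac12)N$ for integers $l\to\infty$.
By~\eqref{eq:growth}, $u(z)/\sin\theta(z-a)$ is uniformly bounded on these circles, so the integrals tend to $0$.
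Hence the residues sum to zero:
\[
\frac{u(0)}{t\sin\theta a}+\frac{u(t)}{t\sin\theta(t-a)}+\sum_{k\in\Z}\frac{(-1)^ku(z_k)}{\theta z_k(z_k-t)}=0.
\]
This is the asserted formula, with
\[
p_k=\frac{t}{\theta\sin\theta t}\cdot\frac{\sin\theta a\,\sin\theta(a-t)}{z_k(z_k-t)}.
\]
Since $z_k$ is an integer outside $\{0,t\}$ and $t\le1$, we have $z_k(z_k-t)>0$.
Likewise, $[a-t,a]$ contains no multiple of $N$, so $\sin\theta a\,\sin\theta(a-t)>0$.
Thus $p_k>0$.
Taking $u(x)=\cos\theta(x-a)$, for which $E_tu=u$, gives $\sum_kp_k=1$.
\end{proof}

\begin{lem}\label{lem:step}
Let $v$ be a sinusoid with $|v|\le1$ on $\Z$, and let $k\in\{0,\dots,N-1\}$.
If $v(0)\ge C(k)$, then $v(1)\ge C(k+1)$.
\end{lem}

\begin{proof}
For $k=N-1$ this holds because $C(N)=-1$.
Otherwise, let $m=k+1\le N-1$.
The sinusoid $w(x)=v(x)-C(k+x)$ satisfies $w(0)\ge0$ and $w(-m)=v(-m)-1\le0$.
By~\eqref{eq:three},
\[
w(1)\sin\theta m=w(0)\sin\theta(m+1)-w(-m)\sin\theta\ge0,
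\]
and $\sin\theta m>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riesz}]
We first prove the following claim, in every dimension.
\begin{quote}
If $D\in\B_\theta(\R^d)$ satisfies $|D|\le1$ on $\Z^d$ and $D(0)\ge C(k)$ for an integer $0\le k\le N-d$, then $D(t)\ge C(k+\one\cdot t)$ for every $t\in(0,1]^d$.
\end{quote}
Fix $t$, and let $P$ be obtained from $D$ by applying $E_{t_j}$ in the $j$th variable for each $j$.
Then $P$ is a sinusoid in each variable, $P(0)=D(0)$, and $P(t)=D(t)$.
Applying Lemma~\ref{lem:interp} in each variable gives, for $a\in\Z^d$,
\begin{equation}\label{eq:tensor}
P(a)=\sum_{l\in\Z^d}(-1)^{\one\cdot l}p_l\,D(a+Nl),
\end{equation}
where $(p_l)$ is a product of $d$ probability vectors.
In particular, $|P|\le1$ on $\Z^d$.

We may now apply Lemma~\ref{lem:step} to $P$ along the edges of the unit cube.
By induction on $\one\cdot n$, the function
\[
W(x)=P(x)-C(k+\one\cdot x)
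\]
is nonnegative at every vertex $n\in\{0,1\}^d$.
It is a sinusoid in each variable, so~\eqref{eq:three} gives
\begin{equation}\label{eq:vertices}
W(t)=\sum_{n\in\{0,1\}^d}W(n)\prod_{j:\,n_j=0}\frac{\sin\theta(1-t_j)}{\sin\theta}\prod_{j:\,n_j=1}\frac{\sin\theta t_j}{\sin\theta}\ge0.
\end{equation}
This proves the claim.

Now let $D$ and $y\ne0$ be as in the theorem.
After reflecting coordinates and restricting to a coordinate subspace, we may assume that every $y_j$ is positive.
Write $y=m+t$ with $m_j=\lceil y_j\rceil-1$ and $t\in(0,1]^d$, and put $k=\one\cdot m\le N-d$.
The one-dimensional claim with $t=1$, applied along a monotone lattice path from $0$ to $m$, gives $D(m)\ge C(k)$.
The claim for $D(m+\cdot)$ then gives $D(y)\ge C(\|y\|_1)$.

Finally, suppose that equality holds at $y=t\in(0,1)^d$, so that $k=0$.
All coefficients in~\eqref{eq:vertices} are positive.
Hence $W$ vanishes at every vertex, and therefore identically.
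We show by induction on $|J|$ that $V(x)=D(x)-C(\one\cdot x)$ vanishes on each coordinate subspace $\R^J$, $J\subseteq\{1,\dots,d\}$.
This is clear for $J=\emptyset$.

For $J\ne\emptyset$, choose $a\in\{\pm1\}^J$ whose coordinates sum to $0$ or $-1$.
Then $P(a)=1$.
Since $E_tu(0)=u(0)$, formula~\eqref{eq:tensor} holds with $l$ ranging over $\Z^J$, and all of its weights are positive by Lemma~\ref{lem:interp}.
This forces $D(a+Nl)=(-1)^{\one\cdot l}$, that is, $V=0$ on $a+N\Z^J$.
Together with the induction hypothesis, we find that $V$ vanishes on
\[
\prod_{j\in J}\big(\{0\}\cup(a_j+N\Z)\big).
\]
If $u\in\B_\theta(\R)$ vanishes on one of these factors, then $u(z)/\sin\theta(z-a_j)$ is entire, bounded by~\eqref{eq:growth} and the maximum principle, and zero at the origin.
So $u=0$.
Applying this in one variable at a time shows that $V=0$ on $\R^J$.
\end{proof}

\subsection{The Sharp Threshold}

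We can now state our main result.

\begin{thm}[Critical bandwidth]\label{thm:main}
Let $H\subset\R^d$ be a window and let $N\ge2$ be an integer.
\begin{enumerate}
\item[(i)] Suppose every $y\in H$ satisfies $\|y\|_1\le\frac{N-1}2$ and $\sum_j\lceil|y_j|\rceil\le N$.
Then $\Xi_H$ is lower Lipschitz at every bandwidth $\sigma<\pi/N$. Moreover,
\begin{equation}\label{eq:gamma}
\gamma\big(H,(1-\varepsilon)\pi/N\big)\ge\varepsilon^2/16\qquad(0<\varepsilon<1).
\end{equation}
\item[(ii)] If $\diam H\ge N-1$, then $\Xi_H$ is not lower Lipschitz at any bandwidth $\sigma\ge\pi/N$.
\end{enumerate}
\end{thm}

The lower Lipschitz property is unaffected by translating $H$ or reflecting coordinates, so a window may be centered before applying (i).

The delicate case of (ii) is the endpoint.
The wave~\eqref{eq:wave} has its frequency at a corner of the band, so multiplying it by a real cutoff would increase the bandwidth.
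We instead use a complex envelope with one-sided spectrum, whose phase stays close to multiples of $\theta$.
Its power singularities are in the spirit of the classical examples for the sharpness of Kadec's theorem~\cite{Young}.

\begin{lem}\label{lem:envelope}
Let $Z=\{\rho e^{i\theta k}:\rho\ge0,\ k\in\Z\}$.
For every $\eta>0$, there is a Schwartz function $A:\R^d\to\mathbb C$ with compact spectrum in $(-\infty,0]^d$ such that $\|\dist(A,Z)\|_2<\eta\|A\|_2$.
\end{lem}

\begin{proof}
For $\frac1{2N}<\tau<\frac1N$, define $g(z)=\prod_{k=1}^N(z-k)^{-\tau}$ on the lower half-plane, using principal branches.
Its boundary function is square integrable, because $2\tau<1<2N\tau$.
Also $|g(x-iy)|\le|g(x)|$ for $y>0$.
Thus $g$ belongs to the Hardy space $H^2$ of the lower half-plane, and its boundary function has spectrum in $(-\infty,0]$.

For real $x\notin\{1,\dots,N\}$, the argument of $g(x)$ is $\pi\tau m$, where $m\le N$ counts the $k>x$.
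This differs from $\theta m$ by at most $\pi(1-N\tau)$.
Hence $A_0(x)=\prod_jg(x_j)$ has spectrum in $(-\infty,0]^d$ and satisfies
\[
\dist(A_0(x),Z)\le d\pi(1-N\tau)\,|A_0(x)|
\]
almost everywhere.
For $\tau$ close to $1/N$, the function $A_0$ satisfies the required strict inequality.
Since $\dist(\cdot,Z)$ is $1$-Lipschitz, so does every function sufficiently close to $A_0$ in $L^2$.
It remains to approximate the Fourier transform of $A_0$ by a smooth function with compact support in $(-\infty,0)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $D\in\B_{(1-\varepsilon)\theta}$ be peaked, and let $y\in H$.
Choose $\omega\in\{\pm1\}^d$ with $\omega\cdot y=\|y\|_1$, and put $q(x)=\sin^2(\varepsilon\theta\,\omega\cdot x/2)$.
Then $q\in\B_{\varepsilon\theta}$, $0\le q\le1$, and $q(0)=0$.
It follows that $(1-q)D-q$ is a peaked function in $\B_\theta$.
By Theorem~\ref{thm:riesz},
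\[
(1-q(y))D(y)\ge C(\|y\|_1)+q(y).
\]
Write $\|y\|_1=s(N-1)/2$ with $0\le s\le1$.
Concavity gives $C(\|y\|_1)\ge1-s$.
The bound $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives $q(y)\ge\varepsilon^2s^2/16$.
So the right-hand side is at least $1-s+\varepsilon^2s^2/16\ge\varepsilon^2/16$, and hence $D(y)\ge\varepsilon^2/16$.
Thus $M_HD(0)\ge\varepsilon^2/16$, which proves~\eqref{eq:gamma}.
Proposition~\ref{prop:local} completes the proof of (i).

(ii) Let $\Delta=\diam H$.
Increasing $N$ strengthens the conclusion, so we may assume $N-1\le\Delta<N$, and it suffices to treat $\sigma=\theta$.
After a translation and reflections, $\overline H$ contains $0$ and a point $h$ with $\one\cdot h=\Delta$.
For every integer $m$,
\begin{equation}\label{eq:signs}
\sin(\theta m)\,\sin\theta(m+\Delta)\le0.
\end{equation}
Indeed, the product is $N$-periodic in $m$ and vanishes at $m=0$, while $1\le m\le N-1$ implies $N\le m+\Delta<2N$.

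Take $A$ from Lemma~\ref{lem:envelope} and define
\[
D_R(x)=R^{-d/2}\im\big(e^{i\theta\one\cdot x}A(x/R)\big).
\]
For large $R$, the function $e^{i\theta\one\cdot x}A(x/R)$ has spectrum in $(0,\theta]^d$, so it is orthogonal to its conjugate.
Hence $D_R\in\PW_\theta$ and $\|D_R\|_2=\|A\|_2/\sqrt2$.

For $n\in\Z^d$, let $z_n$ be a point of $Z$ nearest to $A(n/R)$.
By~\eqref{eq:signs}, the two numbers
\[
\im\big(e^{i\theta\one\cdot n}z_n\big)
\qquad\text{and}\qquad
\im\big(e^{i\theta\one\cdot(n+h)}z_n\big)
\]
have nonpositive product.
Comparing them with $R^{d/2}D_R(n)$ and $R^{d/2}D_R(n+h)$ gives
\[
M_HD_R(n)\le R^{-d/2}\dist(A(n/R),Z)+R^{-d/2}\big|A((n+h)/R)-A(n/R)\big|.
\]
Recall that $A$ is a Schwartz function and that $\dist(A,Z)\le|A|$.
As $R\to\infty$, the $\ell^2$ norm of the first term therefore tends to $\|\dist(A,Z)\|_2$ by convergence of Riemann sums, and that of the second is $O(1/R)$.
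Thus $\|M_HD_R\|_{\ell^2}<\sqrt2\,\eta\|D_R\|_2$ for large $R$.
Since $\eta$ is arbitrary, Proposition~\ref{prop:margin} rules out a lower Lipschitz bound.
\end{proof}

For the cube, the two halves of the theorem meet at $N=d+1$.

\begin{cor}[Pooling over cubes]\label{cor:cube}
Consider $\Xi_Q$ on $\PW_\sigma(\R^d)$.
\begin{enumerate}
\item[(i)] If $\sigma=(1-\varepsilon)\pi/(d+1)$ with $0<\varepsilon<1$, then
\[
\alpha\|F-\tilde F\|_2\le\|\Xi_Q(F)-\Xi_Q(\tilde F)\|_{\ell^2}\le e^{\pi/2}\|F-\tilde F\|_2,
\qquad
\alpha=\frac{\varepsilon^2}{192}\Big(\frac{\varepsilon}{4d+4}\Big)^{d/2}.
\]
\item[(ii)] If $\sigma\ge\pi/(d+1)$, then $\Xi_Q$ is not lower Lipschitz.
\item[(iii)] The map $\Xi_Q$ is still injective for $\sigma=\pi/(d+1)$. It is not injective for $\sigma>2\pi/(d+1)$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $N=d+1$.
For (i), use~\eqref{eq:l2} with $r=\frac12$ and $\eta=\varepsilon\theta/2$.
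Then $\gamma(Q,\sigma+\eta)\ge\varepsilon^2/64$ by~\eqref{eq:gamma}, and $e^{-dr\eta}\ge e^{-\pi/4}>\frac13$.
So $\|M_QD\|_{\ell^2}\ge\alpha\|D\|_2$, and both bounds follow from~\eqref{eq:between} and~\eqref{eq:PP}.
Part (ii) holds because $\diam Q=d$.

For (iii), let $D=F-\tilde F\in\PW_\theta$ be nonzero.
Its samples form a nonzero sequence in $\ell^2$, so a scalar multiple of a lattice translate of $D$ is peaked.
By Theorem~\ref{thm:riesz}, this peaked function is positive on $\overline Q$ except possibly at vertices, where it is nonnegative.
A zero at a vertex would make it a plane wave, which is not in $L^2$.
Hence $D$ has a positive margin, and $\Xi_Q(F)\ne\Xi_Q(\tilde F)$.
If $\sigma=2\theta+\eta$ with $\eta>0$, take $S$ and $\phi$ from~\eqref{eq:wave} and~\eqref{eq:fejer}.
Then $-\phi S^2\in\PW_\sigma$ is nonzero and $\Xi_Q(-\phi S^2)=0=\Xi_Q(0)$.
\end{proof}

\begin{cor}[Jittered sampling]\label{cor:jitter}
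Let $\sigma=(1-\varepsilon)\pi/(d+1)$ with $0<\varepsilon<1$, and choose any points $x_n\in n+\overline Q$, $n\in\Z^d$.
With $\alpha$ as above,
\begin{align*}
\sup_n|D(x_n)|&\ge\frac{\varepsilon^2}{24}\|D\|_\infty&&\text{for }D\in\B_\sigma,\\
\alpha^2\|D\|_2^2\le\sum_n|D(x_n)|^2&\le e^\pi\|D\|_2^2&&\text{for }D\in\PW_\sigma.
\end{align*}
Conversely, there is a choice of points $x_n\in n+\overline Q$ on which a nonzero member of $\B_{\pi/(d+1)}$ vanishes, as does a nonzero member of $\PW_\sigma$ for each $\sigma>\pi/(d+1)$.
\end{cor}

\begin{proof}
We have $\cos^d(\sigma/2)\ge1-d\sigma^2/8\ge1-\pi^2/32>\frac23$.
Thus~\eqref{eq:sec}, \eqref{eq:linf}, and~\eqref{eq:gamma} give
\begin{equation}\label{eq:dimfree}
\|M_QD\|_{\ell^\infty}\ge\frac{\varepsilon^2}{24}\|D\|_\infty\qquad(D\in\B_\sigma).
\end{equation}
Since $M_QD(n)\le|D(x_n)|\le\Xi_Q(|D|)(n)$, the inequalities follow from~\eqref{eq:dimfree} and the preceding proof.
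For the converse, let $x_n$ be a vertex of $n+\overline Q$ at which $S$ vanishes, and consider $S$ and $\phi S$.
\end{proof}

\subsection{Examples of Critical Bandwidths}

Table~\ref{tab} lists some windows for which Theorem~\ref{thm:main} is exact.
In each case, pooling is bi-Lipschitz if and only if the bandwidth is strictly less than the listed value.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcll}
\hline
Window & Stride & Critical bandwidth & Location\\
\hline
Unit cube in $\R^d$ & $1$ & $\pi/(d+1)$ & Corollary~\ref{cor:cube}\\
Cube of side $w\ge1$ with $dw\in\Z$ & $1$ & $\pi/(dw+1)$ & Example~\ref{ex:overlap}\\
Planar set of integer $\ell^1$ diameter $\Delta\ge1$ & $1$ & $\pi/(\Delta+1)$ & Example~\ref{ex:planar}\\
$2\times2$ pixels & $2$ & $\pi/4$ & Example~\ref{ex:digital}\\
$3\times3$ pixels & $2$ & $\pi/6$ & Example~\ref{ex:digital}\\
\hline
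\end{tabular}
\caption{Critical bandwidths. For comparison, subsampling with stride $c$ tolerates bandwidth $\pi/c$.}
\label{tab}
\end{table}

\begin{example}[Overlapping cubes]\label{ex:overlap}
Let $H=[-\frac w2,\frac w2]^d$, where $w\ge1$ and $dw$ is an integer.
Since $\lceil w/2\rceil\le w$, both parts of Theorem~\ref{thm:main} apply with $N=dw+1$.
\end{example}

\begin{example}[Planar windows]\label{ex:planar}
Let $H\subset\R^2$ be any window whose $\ell^1$ diameter $\Delta$ is a positive integer, and put $N=\Delta+1$.
Because $\|y\|_1=\max\{|y_1+y_2|,|y_1-y_2|\}$, a translate of $H$ lies in the ball $\|y\|_1\le\Delta/2$.
On this ball, $\lceil|y_1|\rceil+\lceil|y_2|\rceil<\Delta/2+2\le N+1$.
So both parts of Theorem~\ref{thm:main} apply.
\end{example}

\begin{example}[Digital max pooling]\label{ex:digital}
An image in $\ell^2(\Z^2)$ with frequencies in $[-\sigma,\sigma]^2$, $\sigma\le\pi$, is the restriction of a unique member of $\PW_\sigma$ with the same norm.
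Pooling over $k\times k$ blocks with stride $c$ corresponds to the window $c^{-1}\{0,\dots,k-1\}^2$, which has diameter $2(k-1)/c$.
When this is a positive integer, Example~\ref{ex:planar} gives the threshold $\pi/(2k-2+c)$ radians per pixel.
In particular, the standard $2\times2$ layer with stride $2$ is bi-Lipschitz exactly below half of the Nyquist frequency of its output grid.
\end{example}

\begin{example}[Rototranslations]
Let $\psi\in L^2(\R^2)$ be real-valued with spectrum in the disk of radius $\rho$ about the origin.
Suppose that its rotation $\psi_\varphi$ by the angle $\varphi$ is a trigonometric polynomial in $\varphi$ of degree at most $L$.
Then $\Psi(f)(\varphi,b)=\langle f,\psi_\varphi(\cdot-b)\rangle$ is a bounded function on $\R^3$ with spectrum in $[-L,L]\times[-\rho,\rho]^2$.
Let $\Xi_w$ be the operator of~\cite[Section~3.3]{KMPV} that pools over the products of $m$ equal arcs with the squares of a grid of side $c$.
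If $\max\{2\pi L/m,\,c\rho\}\le(1-\varepsilon)\pi/4$, then rescaling the three coordinates and applying~\eqref{eq:between} and~\eqref{eq:dimfree} gives
\[
\|\Xi_w(\Psi(f))-\Xi_w(\Psi(\tilde f))\|_{\ell^\infty}\ge\frac{\varepsilon^2}{24}\|\Psi(f)-\Psi(\tilde f)\|_\infty.
\]
Here we claim only that the condition is sufficient.
\end{example}

\section{The Choice of Transversal}\label{sec:choice}

Theorem~\ref{thm:main} bounds the critical bandwidth from below through the $\ell^1$ radius of the window and from above through its $\ell^1$ diameter.
In the plane, the diameter is twice the radius.
In three dimensions it can be smaller, and this leaves room to improve on the cube.

Consider the part of the rhombic dodecahedron that lies in four alternate octants:
\[
K_3=\{x\in\R^3:\ |x_i|+|x_j|\le1\text{ for }i\ne j,\ \ x_1x_2x_3\ge0\}.
\]
We obtain a transversal $H_3\subseteq K_3$ from $[-\frac12,\frac12)^3$ as follows.
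Keep each point $x$ with $x_1x_2x_3\ge0$.
For every other point, take the first coordinate $x_i$ of largest modulus and replace it by $x_i-\sgn x_i$.
This preserves the coset and changes the sign of the product.
The new point lies in $K_3$ because $(1-|x_i|)+|x_j|\le1$ for $j\ne i$.

For $d\ge3$, let $q=\lfloor d/3\rfloor$ and define
\[
H_d=H_3^{\,q}\times[-\tfrac12,\tfrac12)^{d-3q},
\qquad
K_d=K_3^{\,q}\times[-\tfrac12,\tfrac12]^{d-3q}.
\]
Then $H_d$ is a transversal contained in the compact set $K_d$.

\begin{thm}[Comparison of transversals]\label{thm:best}
\leavevmode
\begin{enumerate}
\item[(i)] Every transversal $H\subset\R^d$ satisfies $\sigma^*(H)\le2\sigma^*(Q)$. If $d\le2$, then $\sigma^*(H)\le\sigma^*(Q)$.
\item[(ii)] There is an absolute constant $\delta>0$ such that $\sigma^*(H_d)\ge(1+\delta)\sigma^*(Q)$ for every $d\ge3$.
\end{enumerate}
\end{thm}

The idea behind (ii) is that, near the threshold for the cube, the only possible obstructions resemble diagonal plane waves.
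A lattice translate of $K_d$ fits strictly between two consecutive zero planes of such a wave.
The next lemma records the geometry.
Call $\omega\in\{\pm1\}^d$ \emph{even} if its entries have product $1$ on each of the $q$ blocks of three coordinates.

\begin{lem}\label{lem:geometry}
Let $y\in K_d$.
\begin{enumerate}
\item[(a)] We have $\|y\|_\infty\le1$ and $\|y\|_1\le d/2$.
\item[(b)] There is an even $\omega$ with $\|y-\omega/2\|_1\le3(d/2-\|y\|_1)$.
\item[(c)] Every even $\omega$ satisfies $-(d-q)/2\le\omega\cdot y\le d/2$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to check one factor at a time.
The factors $[-\frac12,\frac12]$ are immediate, so let $y\in K_3$.
For $\{i,j,k\}=\{1,2,3\}$, put $\eta_k=1-|y_i|-|y_j|\ge0$, and let $\eta=\frac32-\|y\|_1$.
Then $\eta_1+\eta_2+\eta_3=2\eta$, which gives (a).
Also $|y_k|-\frac12=\eta_k-\eta\in[-\eta,\eta]$.
Since $y_1y_2y_3\ge0$, there is an even $\omega$ with $\omega_ky_k=|y_k|$ for all $k$, and (b) follows.
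For any even $\omega$, the three numbers $\omega_ky_k$ have nonnegative product.
So one of them is nonnegative, and the other two have sum at least $-1$.
Together with (a), this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
(i) Recall that $\sigma^*(Q)=\pi/(d+1)$.
Every vector in $\frac12\one+\Z^d$ has $\ell^1$ norm at least $d/2$.
A transversal contains two points that differ by such a vector, so $\diam H\ge d/2$.
For $d\ge2$, Theorem~\ref{thm:main}(ii) with $N=\lfloor d/2\rfloor+1\ge(d+1)/2$ gives the first bound.
For $d\le2$, the set $H$ lies in a closed $\ell^1$ ball of radius $\frac12\diam H$, as in Example~\ref{ex:planar}.
It contains a point congruent to the center of this ball plus $\frac12\one$, so $\diam H\ge d$.
We may then take $N=d+1$.

(ii) Since $H_d\subseteq K_d$, Proposition~\ref{prop:local} reduces the problem to finding $\delta\in(0,1]$ such that
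\[
\gamma\big(K_d,(1+\delta)\pi/(d+1)\big)>0\qquad\text{for all }d\ge3.
\]
Suppose there is no such $\delta$.
Then there are dimensions $d_i\ge3$ and peaked functions $D_i\in\B_{\sigma_i}(\R^{d_i})$ with
\[
\sigma_i=\frac{(1+1/i)\pi}{d_i+1},
\qquad
\|M_{K_{d_i}}D_i\|_{\ell^\infty}\to0.
\]
After passing to a subsequence, either $d_i$ is constant or $d_i\to\infty$.

\emph{Case 1: $d_i=d$ is constant.}
Put $N=d+1$.
The functions $D_i$ are uniformly bounded by~\eqref{eq:sec}, so a subsequence converges locally uniformly to a peaked $D\in\B_\theta$ with $M_{K_d}D=0$.
In particular, $D(y)\le0$ for some $y\in K_d$.
Theorem~\ref{thm:riesz} and Lemma~\ref{lem:geometry}(a) give
\[
0\ge D(y)\ge C(\|y\|_1)\ge0.
\]
Hence $\|y\|_1=d/2$, and Lemma~\ref{lem:geometry}(b) shows that $y=\omega/2$ for an even $\omega$.
By the equality case of Theorem~\ref{thm:riesz}, $D(x)=C(\omega\cdot x)$.

Let $n=(-\omega_1,0,\dots,0)$.
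Since $q\ge1$, Lemma~\ref{lem:geometry}(c) gives $|\omega\cdot x+\frac12|\le d/2<N/2$ for all $x\in n+K_d$.
So $D$ is positive on this compact set, which contradicts $M_{K_d}D(n)=0$.

\emph{Case 2: $d_i\to\infty$.}
We suppress the index $i$ and take all limits along the sequence; thus $\sigma d\to\pi$.
By~\eqref{eq:sec}, $\|D\|_\infty\to1$.
After dividing by this norm, we may assume $\|D\|_\infty=1$ and $D(0)\to1$.
The function $\vartheta=\arccos D$ is $\sigma$-Lipschitz in the $\ell^1$ norm by~\eqref{eq:arccos}, and $\vartheta(0)\to0$.
Every cell $n+K_d$ contains a point at which $D\le o(1)$, uniformly in $n$.

Let $y$ be such a point in $K_d$.
Then $\pi/2-o(1)\le\vartheta(y)\le\sigma\|y\|_1+o(1)$, and $\|y\|_1\le d/2$.
It follows that $\vartheta(y)\to\pi/2$ and $\|y\|_1=d/2-o(d)$.
By Lemma~\ref{lem:geometry}(b), there is an even $\omega$ with $\|y-\omega/2\|_1=o(d)$, so
\[
\vartheta(\omega/2)\to\pi/2.
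\]
Define $n\in\Z^d$ by $n_j=-\omega_j$ for $j\le d/12$ and $n_j=0$ otherwise.
Choose $x\in n+K_d$ with $D(x)\le o(1)$.
Lemma~\ref{lem:geometry} gives $\|x\|_\infty\le2$ and $|\omega\cdot x|\le5d/12+O(1)$.
Along a subsequence,
\[
\sigma\,\omega\cdot x\to\beta,\qquad|\beta|\le5\pi/12.
\]
We will show that $D(x)\to\cos\beta>0$, which is a contradiction.

By~\eqref{eq:growth}, the entire functions $(s,t)\mapsto D(s\omega+tx)$ are bounded by $\exp\big(\sigma d(|\im s|+2|\im t|)\big)$.
A subsequence therefore converges locally uniformly on $\mathbb C^2$ to an entire function $G$.
Fix real $s$ and $t$ with $2|t|<\min\{s,\frac12-s\}$, and put $p=s\omega+tx$.
Then $0<\omega_jp_j<\frac12$ for all $j$, so
\[
\|p\|_1=\omega\cdot p,
\qquad
\|\omega/2-p\|_1=d/2-\omega\cdot p.
\]
The Lipschitz bound for $\vartheta$, used from both $0$ and $\omega/2$, gives
\[
\vartheta(\omega/2)-\sigma d/2+\sigma\,\omega\cdot p\le\vartheta(p)\le\vartheta(0)+\sigma\,\omega\cdot p.
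\]
Both outer expressions tend to $\pi s+\beta t$.
Thus $G(s,t)=\cos(\pi s+\beta t)$ on a nonempty open subset of $\R^2$, and hence everywhere.
At $(s,t)=(0,1)$, this says that $D(x)\to\cos\beta$.
\end{proof}

\section{Conclusion}

For bandlimited feature maps pooled over the lattice $\Z^d$, we have shown that:
\begin{itemize}
\item pooling over cubes is bi-Lipschitz exactly below the bandwidth $\pi/(d+1)$;
\item the same threshold is sharp for sampling with one arbitrary point per cube; and
\item the cube is an optimal transversal exactly when $d\le2$, and no transversal gains more than a factor of two.
\end{itemize}
All three statements rest on Theorem~\ref{thm:riesz}, which may be useful in other sampling problems with an underlying lattice.

Several questions remain open.
The constant $\delta$ in Theorem~\ref{thm:best} comes from a compactness argument, and we do not know the best transversal even for $d=3$.
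We have not optimized the constant $\alpha$ in Corollary~\ref{cor:cube}.
That corollary also places the threshold for injectivity between $\pi/(d+1)$ and $2\pi/(d+1)$ without determining it.
Finally, our results are worst-case statements about a single channel, and it is natural to ask how the threshold grows with the number of templates.

\begin{thebibliography}{KMPV26}

\bibitem[AGH17]{AGH}
B.~Adcock, M.~Gataric, and A.~C. Hansen, \emph{Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples}, Appl. Comput. Harmon. Anal. \textbf{42} (2017); arXiv:1405.3111.

\bibitem[Bai10]{Bailey}
B.~A. Bailey, \emph{Sampling and recovery of multidimensional bandlimited functions via frames}, J. Math. Anal. Appl. \textbf{367} (2010); arXiv:1009.2043.

\bibitem[Beu66]{Beurling}
A.~Beurling, \emph{Local harmonic analysis with some applications to differential operators}, reprinted in The Collected Works of Arne Beurling, Vol.~2, Birkh\"auser, 1989.

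\bibitem[BG07]{BG}
R.~F. Bass and K.~Gr\"ochenig, \emph{Random sampling of entire functions of exponential type in several variables}, arXiv:0706.3818.

\bibitem[Boa54]{Boas}
R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem[BSL14]{BSL}
J.~Bruna, A.~Szlam, and Y.~LeCun, \emph{Signal recovery from pooling representations}, ICML, 2014; arXiv:1311.4025.

\bibitem[BT23]{BT}
R.~Balan and E.~Tsoukanis, \emph{G-invariant representations using coorbits: Bi-Lipschitz properties}, arXiv:2308.11784.

\bibitem[CIMP25]{CIMP}
J.~Cahill, J.~W. Iverson, D.~G. Mixon, and D.~Packer, \emph{Group-invariant max filtering}, Found. Comput. Math. \textbf{25} (2025).

\bibitem[DS37]{DS}
R.~J. Duffin and A.~C. Schaeffer, \emph{Some inequalities concerning functions of exponential type}, Bull. Amer. Math. Soc. \textbf{43} (1937), 554--556.

\bibitem[FK06]{FK}
P.~J. S.~G. Ferreira and A.~Kempf, \emph{Superoscillations: Faster than the Nyquist rate}, IEEE Trans. Signal Process. \textbf{54} (2006).

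\bibitem[KMPV26]{KMPV}
E.~J. King, D.~G. Mixon, M.~Perlmutter, and L.~Ver Hoef, \emph{Transversal pooling neural networks}, arXiv:2609.36237.

\bibitem[LPPA22]{Leterme}
H.~Leterme, K.~Polisano, V.~Perrier, and K.~Alahari, \emph{On the shift invariance of max pooling feature maps in convolutional neural networks}, arXiv:2209.11740.

\bibitem[MQ22]{MQ}
D.~G. Mixon and Y.~Qaddura, \emph{Injectivity, stability, and positive definiteness of max filtering}, arXiv:2212.11156.

\bibitem[OU11]{OU1}
A.~Olevskii and A.~Ulanovskii, \emph{On Beurling's sampling theorem in $\R^n$}, arXiv:1106.0576.

\bibitem[OU13]{OU2}
A.~Olevskii and A.~Ulanovskii, \emph{On multi-dimensional sampling and interpolation}, arXiv:1304.0648.

\bibitem[PB18]{PB}
L.~Pfister and Y.~Bresler, \emph{Bounding multivariate trigonometric polynomials with applications to filter bank design}, arXiv:1802.09588.

\bibitem[Rie14]{Riesz}
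M.~Riesz, \emph{Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome}, Jahresber. Deutsch. Math.-Verein. \textbf{23} (1914), 354--368.

\bibitem[SZ99]{SZ}
W.~Sun and X.~Zhou, \emph{On the stability of multivariate trigonometric systems}, J. Math. Anal. Appl. \textbf{235} (1999).

\bibitem[You80]{Young}
R.~M. Young, \emph{An Introduction to Nonharmonic Fourier Series}, Academic Press, 1980.

\bibitem[Zha19]{Zhang}
R.~Zhang, \emph{Making convolutional networks shift-invariant again}, ICML, 2019.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:standard}}\label{app}

The inequality of Duffin and Schaeffer~\cite{DS} states that every $u\in\B_\tau(\R)$ with $\|u\|_\infty\le1$ satisfies $(u')^2+\tau^2u^2\le\tau^2$ on $\R$.
Apply it to $u(t)=\kappa D(x+t(y-x))$, with $0<\kappa<1$ and $\tau=\sigma\|x-y\|_1$.
We obtain $|(\arccos u)'|\le\tau$.
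Integrating over $[0,1]$ and letting $\kappa\to1$ proves~\eqref{eq:arccos}.

For~\eqref{eq:sec}, first let $d=1$, and normalize so that $\|D\|_\infty=\sup D=1$.
Choose $x_i$ with $D(x_i)\to1$, and let $n_i$ be an integer nearest to $x_i$.
Then~\eqref{eq:arccos} gives $\liminf D(n_i)\ge\cos(\sigma/2)$.
The general case follows by applying this bound in one variable at a time.

The identity in~\eqref{eq:PP} is Parseval's identity for Fourier series on $[-\pi,\pi]^d$.
For each multi-index $\nu$, it gives $\|\partial^\nu D\|_{\ell^2}=\|\partial^\nu D\|_2\le\sigma^{|\nu|}\|D\|_2$.
Expanding $D$ in a Taylor series at each lattice point, we conclude that
\[
\|\Xi_H(|D|)\|_{\ell^2}\le\sum_\nu\frac{r^{|\nu|}}{\nu!}\|\partial^\nu D\|_{\ell^2}\le e^{dr\sigma}\|D\|_2.
\]

\end{document}
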